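\documentclass[10pt,twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,array}
\usepackage{algorithm,algpseudocode}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\rmF}{\mathrm{F}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Elementary Proofs of the Relative Error Bounds for NMF under a Circular Cone Assumption}
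\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Tan bounded the relative error of nonnegative matrix factorization (NMF) for data lying in circular cones. They gave an algorithm that meets the bound when the cones are well separated, sharpened the bound for random data, and showed that the sharper bound is asymptotically tight for cones inside the nonnegative orthant. We give short, self-contained proofs of all four results under the original hypotheses. The first is obtained by projecting each column onto the axis of its cone. For the others, we use this axis as a test vector for the largest singular value of a cluster. The squared relative error then lies between weighted averages of bounded scalars, and one exponential moment calculation controls them. We need no perturbation theory for singular values, no Bernstein inequality and no concentration theorem for random matrices.
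\end{abstract}

\section{Introduction}\label{sec:intro}

In nonnegative matrix factorization (NMF), a matrix $\bV\in\bbR_+^{F\times N}$ is approximated by a product $\bW\bH$ with $\bW\in\bbR_+^{F\times K}$ and $\bH\in\bbR_+^{K\times N}$. Finding the best such product is NP-hard~\cite{Vavasis}, so error guarantees for efficient algorithms usually rest on a structural assumption, of which separability~\cite{Donoho,Arora} is the best known.

Liu and Tan~\cite{LT} assume that the columns of $\bV$ lie in $K$ circular cones with size angles $\alpha_1,\ldots,\alpha_K$. Their main theorem bounds the relative error of NMF by $\max_k\sin\alpha_k$ (Theorem~4 of~\cite{LT}), and their algorithm \texttt{cr1-nmf} meets this bound when the cones are well separated (Theorem~5). For randomly generated columns they obtain a smaller bound (Theorem~6), which is asymptotically tight if the cones lie in the nonnegative orthant (Theorem~8).

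\subsection{Main Contributions}
We reprove these four theorems at full strength, keeping their numbers from the arXiv version of~\cite{LT}. For Theorem~\ref{thm:main}, we simply write the factors down. For the others, the quantity to be estimated is the largest eigenvalue $\mu$ of $\bM=\bV_k\bV_k^T$, where $\bV_k$ holds the columns in one cone. Let $\bu$ be the unit vector along the axis of that cone. Then
\begin{equation}\label{eq:idea}
 \bu^T\bM\bu\;\le\;\mu\;\le\;\max_{i}\frac{(\bM\bu)(i)}{u(i)},
\end{equation}
where the right inequality requires $\bu>0$. The left inequality yields the upper bounds on the error, and the right one yields tightness. The expressions $\bu^T\bM\bu$ and $(\bM\bu)(i)$ are sums of one scalar per column, so a scalar tail bound is all the probability we need. Table~\ref{tab:compare} compares the ingredients with those of~\cite{LT}. Every lemma that we use is proved below.

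\begin{table}[t]
\centering
\caption{Ingredients added for each theorem}\label{tab:compare}
\begin{tabular}{|c|>{\raggedright\arraybackslash}p{3.9cm}|>{\raggedright\arraybackslash}p{2.7cm}|}
\hline
Thm. & Proof in \cite{LT} & Proof here\\ \hline
4 & Best rank-one NMF, Eckart--Young theorem, perturbation of singular values & Projection onto the axes\\ \hline
5 & Correctness of the clustering & The same, and the left half of \eqref{eq:idea}\\ \hline
6 & Sub-exponential norms, Bernstein's inequality for numerator and denominator, splitting of the ratio & One exponential moment\\ \hline
8 & Householder maps, population covariance, sub-gaussian norms, covariance estimation \cite{Vershynin}, Weyl's inequality & The right half of \eqref{eq:idea} and a union bound\\ \hline
\end{tabular}
\end{table}

\subsection{Related Work}
The theorems, the algorithms and the random model are those of~\cite{LT}, and we know of no later simplification of their proofs. Our tools are classical.

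\subsubsection{Orthogonal and Rank-One NMF}
Pompili et al.~\cite[Sec.~2]{Pompili} study factorizations in which each column of $\bH$ has at most one nonzero entry. They express the error through projections onto $K$ directions, and also through the largest singular values of the clusters. The projection in our proof of Theorem~\ref{thm:main} appears there. It also appears in~\cite{LT} as the input to a perturbation argument; we only observe that it is already an NMF with the required error. Lemma~\ref{lem:rank_one} and the use of absolute values to prove it are standard~\cite{EGonzalez,Gillis}.

\subsubsection{Clustering, Eigenvalue Bounds and Tail Bounds}
Algorithm~\ref{algo:clustering} is the farthest-point method of T.~F.~Gonzalez~\cite{TGonzalez}, and Lemma~\ref{lem:cluster} uses his pigeonhole argument. The two halves of~\eqref{eq:idea} are the Rayleigh and Collatz--Wielandt bounds~\cite{Collatz,Wielandt}. Lemma~\ref{lem:tail} is an instance of Chernoff's method~\cite{Chernoff}. What we add is the reduction of both probabilistic theorems to this one lemma, and in particular the use of the Collatz--Wielandt bound in place of covariance estimation.

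\subsection{Notations}
We write $[N]=\{1,\ldots,N\}$. The columns of $\bV$ are $\bv_1,\ldots,\bv_N$, the $i$-th entry of a vector $\bu$ is $u(i)$, and $\be_i$ is the $i$-th coordinate vector. Inequalities, absolute values $|\cdot|$ and positive parts $[\cdot]_+$ act entrywise. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_\rmF$. The largest singular value $\sigma_1(\bA)$ is the maximum of $\bp^T\bA\bq$ over unit vectors $\bp,\bq$. The angle $\angle(\bx,\by)\in[0,\pi]$ between nonzero vectors is the spherical distance between their directions, so it obeys the triangle inequality.

\section{Problem Formulation}\label{sec:form}
We recall the geometric assumption and show that greedy clustering never mixes two cones. We then prove the two halves of~\eqref{eq:idea} in the forms needed later.

\subsection{The Geometric Assumption on $\bV$}
\begin{definition}
The {\em circular cone} with unit {\em basis vector} $\bu\in\bbR_+^F$ and {\em size angle} $\alpha\in(0,\pi/2)$ is
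\begin{equation}
 \mathcal{C}(\bu,\alpha):=\{\bx\in\bbR^F\setminus\{0\}:\angle(\bx,\bu)\le\alpha\}.
\end{equation}
\end{definition}

Fix cones $C_k:=\mathcal{C}(\bu_k,\alpha_k)$, $k\in[K]$. Throughout, $\bV\ge0$, and each column has a {\em label} $k_n\in[K]$ with $\bv_n\in C_{k_n}$. If cones overlap, any valid label may be chosen. Let $\hat\alpha_1\ge\hat\alpha_2$ be the two largest size angles. The {\em geometric assumption} of~\cite{LT}, which is vacuous for $K=1$, is
\begin{equation}\label{eq:geo}
 \angle(\bu_i,\bu_j)>3\hat\alpha_1+\hat\alpha_2\quad\text{for all }i\ne j.
\end{equation}

\begin{algorithm}[t]
\caption{Greedy clustering \cite{TGonzalez,LT}}\label{algo:clustering}
\begin{algorithmic}
\State {\bf Input}: $\bV$ and $K$. Ties are broken arbitrarily.
\State 1) Take any column as the first centroid $\bz_1$.
\State 2) For $j=2,\ldots,K$, take as $\bz_j$ a column $\bz$ that maximizes $\min_{i<j}\angle(\bz,\bz_i)$.
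\State 3) Put each $n\in[N]$ in one cluster $\mathcal{I}_j$, where $j$ minimizes $\angle(\bv_n,\bz_j)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cluster}
Under~\eqref{eq:geo}, columns that Algorithm~\ref{algo:clustering} puts in the same cluster have the same label. Hence, if all $K$ labels occur, the clusters are exactly the label classes.
\end{lemma}
\begin{IEEEproof}
Two columns with the same label make an angle of at most $2\hat\alpha_1$. Two with labels $i\ne j$ make an angle of at least $\angle(\bu_i,\bu_j)-\alpha_i-\alpha_j>2\hat\alpha_1$. Suppose some column $\bv$ made an angle greater than $2\hat\alpha_1$ with every centroid. Since $\bv$ was a candidate at each step, all pairwise angles among $\bz_1,\ldots,\bz_K,\bv$ would exceed $2\hat\alpha_1$, giving $K+1$ different labels. So every column is within $2\hat\alpha_1$ of the centroid it is assigned to, and shares its label.
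\end{IEEEproof}

\subsection{Two Bounds from a Test Vector}
\begin{lemma}[Rank-one NMF]\label{lem:rank_one}
Let $\bA\ge0$ have nonzero columns $\ba_j$, and let $\bp,\bq$ be unit vectors with $\bp^T\bA\bq=\sigma:=\sigma_1(\bA)$. For every unit vector $\bu$,
\begin{align}
 \big\|\bA-\sigma|\bp||\bq|^T\big\|_\rmF^2&=\|\bA\|_\rmF^2-\sigma^2\label{eq:exact}\\
 &\le\sum_j\|\ba_j\|_2^2\sin^2\angle(\ba_j,\bu).\label{eq:rayleigh}
\end{align}
\end{lemma}
\begin{IEEEproof}
As $\bA\ge0$, we have $\sigma=\bp^T\bA\bq\le|\bp|^T\bA|\bq|\le\sigma$. Expanding the square now gives~\eqref{eq:exact}. For~\eqref{eq:rayleigh}, use $\sigma^2\ge\|\bA^T\bu\|_2^2=\sum_j\|\ba_j\|_2^2\cos^2\angle(\ba_j,\bu)$.
\end{IEEEproof}

\begin{lemma}[Collatz--Wielandt bound]\label{lem:cw}
If $\bA\ge0$ has $F$ rows and $\bu\in\bbR^F$ has positive entries, then
\begin{equation}
 \sigma_1^2(\bA)\le\max_{i\in[F]}\frac{(\bA\bA^T\bu)(i)}{u(i)}.
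\end{equation}
\end{lemma}
\begin{IEEEproof}
Take an eigenvector $\bw$ of $\bA\bA^T$ for the eigenvalue $\sigma_1^2(\bA)$, scaled so that $|\bw|\le\bu$ and $w(i)=u(i)$ for some $i$. Then $\sigma_1^2(\bA)u(i)=(\bA\bA^T\bw)(i)\le(\bA\bA^T\bu)(i)$.
\end{IEEEproof}

\section{Non-Probabilistic Theorems}\label{sec:nonprob}
We begin with the main theorem. It requires neither~\eqref{eq:geo} nor any of the lemmas.

\begin{theorem}\label{thm:main}
If the columns of $\bV\in\bbR_+^{F\times N}$ lie in $C_1\cup\cdots\cup C_K$, then some $\bW\in\bbR_+^{F\times K}$ and $\bH\in\bbR_+^{K\times N}$ satisfy
\begin{equation}
 \frac{\|\bV-\bW\bH\|_\rmF}{\|\bV\|_\rmF}\le\max_{k\in[K]}\sin\alpha_k.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\bW:=[\bu_1,\ldots,\bu_K]$, and let the $n$-th column of $\bH$ be $(\bu_{k_n}^T\bv_n)\be_{k_n}\ge0$. The $n$-th column of $\bV-\bW\bH$ is the component of $\bv_n$ orthogonal to $\bu_{k_n}$, so its length is at most $\|\bv_n\|_2\sin\alpha_{k_n}$. Square and sum over $n$.
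\end{IEEEproof}

Algorithm~\ref{algo:approx} meets the same bound without knowing the cones. From now on, $(\bW^*,\bH^*)$ is its output and
\begin{equation}
 R:=\frac{\|\bV-\bW^*\bH^*\|_\rmF}{\|\bV\|_\rmF}.
\end{equation}

\begin{algorithm}[t]
\caption{\texttt{cr1-nmf} \cite{LT}}\label{algo:approx}
\begin{algorithmic}
\State {\bf Input}: $\bV$ and $K$.
\State 1) Obtain $\mathcal{I}_1,\ldots,\mathcal{I}_K$ from Algorithm~\ref{algo:clustering}, and initialize $\bW^*\in\bbR_+^{F\times K}$ and $\bH^*\in\bbR_+^{K\times N}$ to zero.
\State 2) For each nonempty $\mathcal{I}_k$, compute a leading pair $\bp,\bq$ of left and right unit singular vectors of $\bV_k:=\bV(:,\mathcal{I}_k)$, and set
\[
 \bW^*(:,k):=|\bp|,\qquad \bH^*(k,\mathcal{I}_k):=\sigma_1(\bV_k)|\bq|^T.
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algo}
Under~\eqref{eq:geo}, we have $R\le\max_{k\in[K]}\sin\alpha_k$.
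\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:cluster}, each nonempty cluster has a single label. Apply Lemma~\ref{lem:rank_one} to the cluster, with $\bu$ the basis vector for that label. Summing over the clusters gives
\begin{equation}\label{eq:upper}
 \|\bV-\bW^*\bH^*\|_\rmF^2\le\sum_{n=1}^N\|\bv_n\|_2^2\sin^2\angle(\bv_n,\bu_{k_n}),
\end{equation}
and the $n$-th angle is at most $\alpha_{k_n}$.
\end{IEEEproof}

\section{Probabilistic Theorems}\label{sec:prob}
We next prove the sharper bound for random data and then its tightness. Let $F\ge2$ and $\lambda_1,\ldots,\lambda_K>0$. In the model of~\cite{LT}, the columns are independent, and $\bv_n$ is drawn as follows.
\begin{enumerate}
\item The label $k_n$ is uniform on $[K]$.
\item The squared length is $l_n:=T_n/\lambda_{k_n}$, where $T_n$ is exponential with mean $1$ and independent of all other draws.
\item Given $k_n$, an angle $B_n\in[0,\alpha_{k_n}]$ and a unit vector $\by_n\perp\bu_{k_n}$ are drawn uniformly and independently, and
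\[
 \bx_n:=(\cos B_n)\bu_{k_n}+(\sin B_n)\by_n.
\]
\item The column is $\bv_n:=\sqrt{l_n}\,[\bx_n]_+/\|[\bx_n]_+\|_2$.
\end{enumerate}
Since $\bu_{k_n}^T[\bx_n]_+\ge\bu_{k_n}^T\bx_n=\cos B_n>0$ and $\|[\bx_n]_+\|_2\le1$, the last step is well defined, and
\begin{equation}\label{eq:clip}
 \angle(\bv_n,\bu_{k_n})\le B_n.
\end{equation}
The mean of $\sin^2$ over $[0,\alpha]$ is $f(\alpha):=\frac12-\frac{\sin2\alpha}{4\alpha}$. With $\lambda_0:=\min_k\lambda_k$, define $\Delta\in(0,1)$, $\rho\in[1/K,1]$ and $\xi\in(0,1)$ by
\begin{equation}
 \Delta^2:=\frac{\sum_kf(\alpha_k)/\lambda_k}{\sum_k1/\lambda_k},\quad
 \rho:=\frac1K\sum_k\frac{\lambda_0}{\lambda_k},\quad
 \xi:=\frac{\rho^2\Delta^2}{16}.
\end{equation}
These constants depend only on the $\lambda_k$ and the $f(\alpha_k)$.

\begin{theorem}\label{thm:prob}
Let $\bV$ be drawn as above from cones satisfying~\eqref{eq:geo}. For every $\epsilon>0$, with probability at least $1-\exp(-\xi N\epsilon^2)$,
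\begin{equation}
 R\le\Delta+\epsilon.
\end{equation}
\end{theorem}
\begin{remark}
The statement in~\cite{LT} is for small $\epsilon$, with an unspecified $\xi$ and a factor $8$ before the exponential.
\end{remark}

The following lemma is our only tail bound. We clear the denominator first, so that there is a single sum to estimate.

\begin{lemma}\label{lem:tail}
Let $S_n=\phi(k_n,B_n,\by_n)\in[-1,1]$ for a fixed measurable function $\phi$, and suppose $\bbE[S_n\mid k_n]=f(\alpha_{k_n})$. Put
\begin{equation}
 D:=\frac{\sum_{n=1}^Nl_nS_n}{\sum_{n=1}^Nl_n}.
\end{equation}
For every $\eta>0$, each of the events $D>\Delta^2+\eta$ and $D<\Delta^2-\eta$ has probability at most $\exp(-\rho^2N\eta^2/16)$.
\end{lemma}
\begin{IEEEproof}
Write the event as $s(D-\tau)>0$, where $s=\pm1$ and $\tau:=\Delta^2+s\eta$. It is empty if $|\tau|>1$, so assume $|\tau|\le1$. It is the same as the event $\sum_nT_nY_n>0$, where
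\begin{equation}
 Y_n:=\frac{s\lambda_0(S_n-\tau)}{2\lambda_{k_n}}\in[-1,1].
\end{equation}
Set $\theta:=\rho\eta/4$. Then $\bbE Y_n=s\rho(\Delta^2-\tau)/2=-2\theta$, and in particular $\theta\le1/2$. Integrating out $T_n$, which is independent of $Y_n$, gives
\begin{align}
 \bbE e^{\theta T_nY_n}&=\bbE\frac1{1-\theta Y_n}=\bbE\frac{1+\theta Y_n}{1-\theta^2Y_n^2}\nonumber\\
 &\le\frac{1-2\theta^2}{1-\theta^2}\le1-\theta^2\le e^{-\theta^2}.
\end{align}
By Markov's inequality and independence, the event has probability at most $\bbE\exp(\theta\sum_nT_nY_n)\le e^{-N\theta^2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:prob}]
Take $S_n=\sin^2B_n$ in Lemma~\ref{lem:tail}. By~\eqref{eq:upper} and~\eqref{eq:clip}, $R^2\le D$, so for every $\eta>0$,
\begin{equation}\label{eq:uppertail}
 \bbP(R^2>\Delta^2+\eta)\le\exp(-\rho^2N\eta^2/16).
\end{equation}
Now put $\eta=\Delta\epsilon$ and use $\Delta^2+\Delta\epsilon\le(\Delta+\epsilon)^2$.
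\end{IEEEproof}

When no $\bx_n$ can have a negative entry, $R$ converges to $\Delta$ in probability as $N\to\infty$, at the following rate.

\begin{theorem}\label{thm:tight}
In the setting of Theorem~\ref{thm:prob}, suppose that $C_k\subseteq\bbR_+^F$ for all $k$. Then for every $\eta>0$,
\begin{equation}\label{eq:twosided}
 \bbP\big(|R^2-\Delta^2|>\eta\big)\le(F^K+1)e^{-\rho^2N\eta^2/16}+Ke^{-N/K}.
\end{equation}
In particular, let $c:=(K+1)/\xi$, $\epsilon\in(0,1)$ and $t\ge1$. If $N\ge c(t/\epsilon)^2F$, then with probability at least $1-(K+1)\exp(-t^2F)$,
\begin{equation}\label{eq:tight}
 |R-\Delta|\le\epsilon.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof applies Lemma~\ref{lem:tail} to a second choice of $S_n$, supplied by Lemma~\ref{lem:cw}. It is given in Appendix~\ref{app:tight}.
\end{IEEEproof}
\begin{remark}
Theorem~8 of~\cite{LT} asserts that, for some $c$ depending on $K$, the $\alpha_k$ and the $\lambda_k$, the same condition on $N$ gives $|R-\Delta|\le c\epsilon$ with probability at least $1-6K\exp(-t^2F)$. This follows from~\eqref{eq:tight}, because $c\ge1$ and $K+1\le6K$.
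\end{remark}

\section{Conclusion and Future Work}
\subsection{Summary of Contributions}
We obtained all four relative error theorems of~\cite{LT} by testing the data against the basis vectors of the cones. The probabilistic bounds have explicit constants. By~\eqref{eq:twosided}, for fixed $K$ and a fixed confidence level, $O(\eta^{-2}\log F)$ columns suffice to bring $R^2$ within $\eta\in(0,1)$ of $\Delta^2$.

\subsection{Future Work and Open Problems}
We have not treated the separate result of~\cite{LT} on estimating $K$ (Theorem~9 there). It concerns singular values beyond the largest, which~\eqref{eq:idea} does not control. It would also be useful to have an equally short lower bound on $R$ for cones that leave the nonnegative orthant. In that case, taking positive parts can move the mean direction of a cluster away from its basis vector.

\appendices
\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}
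We first record what containment in the orthant says about individual entries.

\begin{lemma}\label{lem:orthant}
If $\mathcal{C}(\bu,\alpha)\subseteq\bbR_+^F$, then $\bu>0$, and every unit vector $\bx\in\mathcal{C}(\bu,\alpha)$ satisfies $0\le\bx\le2\bu$.
\end{lemma}
\begin{IEEEproof}
If $u(i)=0$, the cone would contain $(\cos\alpha)\bu-(\sin\alpha)\be_i$, which has a negative entry. Next, the cone contains both $\bx$ and its mirror image $2(\bu^T\bx)\bu-\bx$. Both are therefore nonnegative, so $0\le\bx\le2(\bu^T\bx)\bu\le2\bu$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tight}]
For each fixed $\bi=(i_1,\ldots,i_K)\in[F]^K$, define
\begin{equation}
 S_n^{\bi}:=1-(\cos B_n)\frac{x_n(i_k)}{u_k(i_k)},\quad\text{where }k=k_n.
\end{equation}
By Lemma~\ref{lem:orthant}, $S_n^{\bi}\in[-1,1]$. By the symmetry of $\by_n$, we have $\bbE[\bx_n\mid k_n,B_n]=(\cos B_n)\bu_{k_n}$, so $\bbE[S_n^{\bi}\mid k_n,B_n]=\sin^2B_n$. Thus Lemma~\ref{lem:tail} applies to each of the $F^K$ averages $D^{\bi}:=\sum_nl_nS_n^{\bi}/\sum_nl_n$.

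Suppose all $K$ labels occur. By Lemma~\ref{lem:cluster}, we may number the clusters so that $\mathcal{I}_k=\{n:k_n=k\}$. Since now $\bv_n=\sqrt{l_n}\,\bx_n$, we have $\bV_k\bV_k^T\bu_k=\sum_{n\in\mathcal{I}_k}l_n(\cos B_n)\bx_n$. Hence~\eqref{eq:exact} and Lemma~\ref{lem:cw} give
\begin{align}
 R^2\sum_nl_n&=\sum_nl_n-\sum_k\sigma_1^2(\bV_k)\nonumber\\
 &\ge\sum_nl_n-\sum_k\max_{i\in[F]}\sum_{n\in\mathcal{I}_k}l_n(\cos B_n)\frac{x_n(i)}{u_k(i)}\nonumber\\
 &=\min_{\bi\in[F]^K}\sum_nl_nS_n^{\bi}.
\end{align}
Consequently, $R^2<\Delta^2-\eta$ can hold only if some label is missing or some $D^{\bi}$ is below $\Delta^2-\eta$. The first event has probability at most $K(1-1/K)^N\le Ke^{-N/K}$. The second has probability at most $F^K\exp(-\rho^2N\eta^2/16)$ by Lemma~\ref{lem:tail}. Adding~\eqref{eq:uppertail} proves~\eqref{eq:twosided}.

Finally, take $\eta=\Delta\epsilon$ and note that $|R-\Delta|\le|R^2-\Delta^2|/\Delta$. If $N\ge c(t/\epsilon)^2F$, then $N/K\ge t^2F$ and
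\begin{equation}
 \frac{\rho^2N\eta^2}{16}=\xi N\epsilon^2\ge(K+1)t^2F\ge KF+t^2F.
\end{equation}
As $F^K+1\le(F+1)^K\le e^{KF}$, the right side of~\eqref{eq:twosided} is at most $(K+1)\exp(-t^2F)$. This proves~\eqref{eq:tight}.
\end{IEEEproof}

\end{document}
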